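# The Inverse Faulty GPS Problem: Optimal Trust Can Approximate Any Continuous Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Alpern's Faulty GPS Problem a searcher travels to a home node $H$ guided by fixed pointers, each correct with probability $p$, and follows them with a trust probability $q$. On binary trees the optimal trust is a single increasing function of $p$, whatever the tree and its arc lengths. We ask which functions can occur when the network has cycles.

We consider planar networks whose branch nodes all have degree three, allowing double arcs and any degree at $H$. On $1/3<p<1$, $0<q<1$, the locally uniform limits of their expected travel times are exactly the continuous nonnegative functions that are constant on the line $q=1/3$. On any compact interval of these reliabilities, the optimal trust can be uniformly close to any continuous curve in $(0,1)$. A more reliable Satnav can be slower by any factor, even when it is trusted optimally. For $p>1/2$ we obtain every continuous nonnegative function as a limit using networks without multiple arcs and with branch degrees at most three. Up to scale, we also obtain it using unit length graphs of unrestricted degree.

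## 1 Introduction

Should a better Satnav be trusted more? In the model of Alpern (2021), each branch node of a network carries a fixed pointer. With probability $p$, the *reliability*, it shows the shortest way to the home node $H$. The searcher follows it with probability $q$, the *trust*, and wants to minimize his expected travel time $T(p,q)$. Alpern computes the optimal trust $\hat q(p)$ for a number of networks. We reverse the question: given a curve, is there a network whose optimal trust follows it?

Section 2 defines the model and two families of planar networks, and Section 3 gives an example where the optimal trust falls as the reliability rises. We then study long roads (Section 4) and assemble them into one infinite network (Section 5). Section 6 determines all limits of travel time functions in the two families, for $p>1/3$ and $p>1/2$ respectively. Section 7 shows that on compact intervals of these reliabilities the optimal trust can be prescribed to any accuracy. So can the optimal time, subject to one condition in the first family. Section 8 treats unit arc lengths, and Section 9 concludes.

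The known solutions point the other way. On every binary tree, Alpern's Theorem 5 gives the optimal trust
$$\bar q_3(p)=\frac{\sqrt p}{\sqrt p+\sqrt{2(1-p)}},$$
independently of the arc lengths. For competing searchers on a star, Alpern and Broom (2026) prove that the symmetric equilibrium trust is unique and increasing in $p$. Our first family has the same branch degrees as a binary tree, so the ability to count degrees is of no help there. Yet along one fixed sequence of graphs, the lengths of the dead ends can be chosen to give approximately any continuous trust curve. These networks are built for the purpose, and we give no bound on their size.

The model goes back to the work of Fonio et al. (2016) on ants. Boczkowski, Feige, Korman and Rodeh (2021) show that probabilistic following takes linear time on trees when errors are rare enough. That work concerns the growth of the travel time with distance. We know of no earlier result on which shapes $T(p,q)$ or $\hat q(p)$ can have on general networks.

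Our plan is that of Bernstein's proof of the Weierstrass theorem: estimate the parameters from a random sample, and pay the value of the desired function at the estimate. Here the payment is the length of a dead end, so the sample has to be encoded in the searcher's *position*. We build a network in which the route along which he escapes reveals both $p$ and $q$. Adelman and Enriquez (2004) and Gantert and Nagel (2014) recover the law of a random environment from observations along a whole trajectory, which are not available to us. The estimates of Section 5 adapt standard methods for random walks in random environments on trees, found in Lyons and Pemantle (1992) and Aidékon (2008).

## 2 The Satnav Problem on Two Families of Networks

A network $Q$ is a finite connected graph without loops, with positive arc lengths $\lambda(e)$, a start node $I$ and a home node $H$. We require a unique shortest path from each node to $H$, and call its first arc *correct*. A node other than $H$ is a *leaf* if it has degree one, and a *branch node* otherwise.

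Independently at each branch node, the pointer shows the correct arc with probability $p$, and otherwise a uniformly chosen incorrect arc. The resulting *direction vector* $d$ stays fixed. On each visit to a branch node the searcher takes the indicated arc with probability $q$, and otherwise a uniformly chosen other arc. At a leaf he turns back.

Let $T(p,q)$ be his expected time from $I$ to $H$, averaged also over $d$. An *optimal trust* is any minimizer of $T(p,\cdot)$ on $(0,1)$, and $\hat T(p)$ is the minimum. We have
$$T(p,q)=\sum_e\lambda(e)\,n_e(p,q),\tag{1}$$
where $n_e$ is the expected number of traversals of $e$. It is continuous on $(0,1)^2$, and depends on the lengths only through the set of correct arcs. In particular it does not depend on the lengths of leaf arcs.

We treat two families together, each with its own domain $\Omega$ for $\theta=(p,q)$.

* **The cubic family.** $Q$ is planar and every branch node has degree three. Double arcs are allowed. Here $\Omega=(1/3,1)\times(0,1)$.
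* **The simple family.** $Q$ is planar with no multiple arcs, every branch node has degree two or three, and $Q-H$ is a tree. Here $\Omega=(1/2,1)\times(0,1)$.

In both cases the condition on $p$ says that every pointer is better than a random guess. The degree of $H$, where no decision is made, is unrestricted.

On a cubic network, a searcher with trust $1/3$ ignores the pointers, so $T(p,1/3)$ does not depend on $p$. We therefore call $F:\Omega\to[0,\infty)$ *admissible* if it is continuous and, in the cubic case, $F(p,1/3)$ does not depend on $p$.

Throughout we write
$$r=\frac{1-p}{2},\qquad \omega=\frac pr,\qquad x=\frac{2q}{1-q}.$$
The indicated arc and the others are chosen in the proportions $x:1:1$ at degree three, and $x/2:1$ at degree two.

## 3 Examples

### 3.1 Three blocks

We will insert three kinds of *block* into a line. A *spur* is a node with a leaf attached. A *plain node* has degree two. A *circle* is a pair of consecutive nodes joined by two arcs. Type 1 will mean a spur. Type 2 will mean a plain node in the simple case and a circle in the cubic case.

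Suppose the correct arcs all lead one way along the line, which we call downstream. The *odds* at a node is the probability of moving downstream divided by that of moving upstream. Let $A_j$ be the product of the odds at the line nodes of a type $j$ block. It equals $x_j$ with probability $u_j$, equals $1/x_j$ with probability $w_j$, and is otherwise $1$, as in Table 1.

| block | $x_j$ | $u_j$ | $w_j$ |
|---|---|---|---|
| spur | $x$ | $p$ | $r$ |
| plain node | $x/2$ | $p$ | $2r$ |
| circle | $x(x+1)/2$ | $p(1-r)$ | $2r^2$ |

*Table 1. Odds across a block.*

For the last row, the odds at the upstream node is $2/x$ with probability $r$, and otherwise $x+1$. At the downstream node it is $x/2$ with probability $p$, and otherwise $1/(x+1)$.

Put $\phi(y)=y/2$ in the simple case and $\phi(y)=y(y+1)/2$ in the cubic case. Then $x_2=\phi(x)$, $u_1/w_1=\omega>1$ and $u_2/w_2=\phi(\omega)>1$. Define
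$$M_j(t)=E\,A_j^{-t}=1-u_j-w_j+u_jx_j^{-t}+w_jx_j^{t}.\tag{2}$$

### 3.2 A chain of circles

Join $I$ to $H$, to a leaf, and to a chain of $N$ circles ending in a second leaf. The arc $IH$ is taken once, and the searcher moves between any other adjacent pair equally often in each direction. Given $d$, the expected numbers of departures from a node along its arcs are proportional to their probabilities. Averaging over $d$, the two leaves therefore receive $M_1(1)$ and $M_1(1)M_2(1)^N$ expected visits.

Give the leaf arcs lengths $1/2$ and $0.49^{-N}/2$, and let the other lengths tend to zero. The travel time becomes
$$T=M_1(1)\left(1+\left(M_2(1)/0.49\right)^N\right).$$
At $p=0.80$ the minimum of $M_2(1)$ is $0.5$, attained at $q=0.6$. The second term dominates, so the optimal trust tends to $0.6$ as $N\to\infty$. At $p=0.81$ the minimizer of $M_1(1)$ is $\bar q_3\simeq0.593$, where $M_2(1)\simeq0.480$. The second term vanishes there in the limit, so the optimal trust tends to $\bar q_3$.

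Thus for large $N$ the better Satnav should be trusted less. The effect is small here, but we will see that it can be of any size.

## 4 Crossing a Long Road

Let $a,b\ge0$ and $L\ge1$ be integers with $a+b\ge1$, and let $s=\pm1$. The *road* $R(a,b,s,L)$ is a line from a top end to a bottom end through $L$ groups of blocks. Each group has $a$ blocks of type 1 followed by $b$ of type 2. Consecutive blocks, and the ends, are joined by single arcs. The correct arcs lead to the top if $s=1$ and to the bottom if $s=-1$.

Let $\chi(R)$ be the probability, given $d$, that a searcher who has just entered $R$ from the top reaches the bottom before returning to the top. The following rate is familiar from branching processes in random environments (Dekking 1988). We include the short proof.

**Lemma 1.** *As $L\to\infty$,*
$$\big(E\chi(R(a,b,s,L))\big)^{1/L}\longrightarrow\rho_{a,b,s}(\theta):=\min_{0\le t\le1}M_1(st)^aM_2(st)^b.$$

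**Proof.** Let $S_k$ be the logarithm of the product of the odds towards the bottom over the first $k$ groups, with $S_0=0$. This is a random walk with bounded steps, and $\Phi(t):=Ee^{tS_1}=M_1(st)^aM_2(st)^b$. Let $m=\min_{0\le k\le L}S_k$.

By the gambler's ruin formula, $1/\chi$ is the sum of the reciprocals of all initial products of these odds, including the empty product. So $\chi$ is within a factor $O(L)$ of $e^m$.

Let $t$ minimize $\Phi$ on $[0,1]$. Since $m\le tS_L$, we have $Ee^m\le\Phi(t)^L$. Now tilt each step by $e^{tS_1}/\Phi(t)$, and write $\tilde E$ for the new expectation. Jensen's inequality gives
$$Ee^m=\Phi(t)^L\,\tilde Ee^{m-tS_L}\ge\Phi(t)^L\exp\tilde E(m-tS_L).$$
The tilted drift is $\mu=\Phi'(t)/\Phi(t)$. By the strong law, $(m-tS_L)/L$ converges boundedly to $\min(0,\mu)-t\mu$. This is zero, because either $\mu=0$, or $t=0$ and $\mu>0$, or $t=1$ and $\mu<0$. ∎

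Let $\rho(\theta)$ be the vector of all these rates. It is a continuous map from $\Omega$ to a countable product of copies of $[0,1]$.

**Theorem 2 (Road Theorem).** *If $\theta,\theta'\in\Omega$ and $\rho(\theta)=\rho(\theta')$, then either $\theta=\theta'$, or we are in the cubic case and $q=q'=1/3$.*

**Proof.** We have $M_j'(0)=-(u_j-w_j)\log x_j$. So the rates for roads with only one type of block determine the signs of $\log x_1$ and $\log x_2$.

Suppose $x\ne1$ is known. With $y=x^t$ we have
$$M_1(t)=1/y+r\,(y+1-2/y).\tag{3}$$
The minimum over $|t|\le1$ is attained with $y>1$. Hence it is strictly increasing in $r$, and determines $p$. In the simple case with $x=1$, the same argument applies to $M_2=1/y+2r(y-1/y)$, where $y=x_2^t$. It remains to show that the rates determine $x$ when $x_1,x_2\ne1$.

The functions $\log M_j$ are then strictly convex, with minima at
$$t_1=\frac{\log\omega}{2\log x},\qquad t_2=\frac{\log\phi(\omega)}{2\log\phi(x)}.$$
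The function $\psi(y)=\log\phi(y)/\log y$ is injective on $y>0$, $y\neq1$. This is clear in the simple case. In the cubic case it holds because $\log\phi(e^z)$ is strictly convex and vanishes at $z=0$. So $t_1=t_2$ only if $x=\omega$, and then both equal $1/2$.

By homogeneity and continuity, the rates determine
$$\Lambda(a,b)=\min_{|t|\le1}\big(a\log M_1(t)+b\log M_2(t)\big)$$
for all real $a,b>0$. The minimizer $t(a,b)$ is unique, so the gradient of $\Lambda$ is $(\log M_1,\log M_2)$ evaluated there. Hence the rates determine the set
$$\Gamma=\big\{\big(M_1(t(a,b)),M_2(t(a,b))\big):a,b>0\big\}.$$
The unconstrained minimizer ranges over the open interval between $t_1$ and $t_2$, or equals their common value. The number $t(a,b)$ is its nearest point in $[-1,1]$. There are three cases.

*Case 1: $\Gamma$ has more than one point.* On the open half line from $t_1$ through $t_2$, we can write $M_2$ as a real analytic function of $z=M_1\in(\min M_1,\infty)$. The set $\Gamma$ gives this function on an interval, and therefore for all large $z$. By (2), $\log M_2/\log z\to|\psi(x)|$ as $z\to\infty$. The sign of $\psi(x)$ is known, so $x$ is determined.

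*Case 2: $\Gamma=\{(m_1,m_2)\}$ and $x>1$.* Then $m_1<1$, and one of the following holds:

(i) $t_1,t_2\ge1$ and $m_j=M_j(1)$;

(ii) $x=\omega$ and $m_j=\min_{t\in\mathbb R}M_j(t)$.

Eliminating $r$ from (2) gives $M_2(1)=g(x,M_1(1))$ for every $p$, where
$$g(x,m)=1-(1-m)\frac{x-2}{x-1}\quad\text{(simple)},\qquad g(x,m)=1-(1-m)\Big(1+\frac{mx}{x+1}\Big)\quad\text{(cubic)}.$$
For $0<m<1$ both are strictly decreasing in $x>1$. So two parameter points of kind (i) have the same $x$.

For kind (ii) we have $m_1=k(\sqrt\omega)$, where $k(y)=(2y+1)/(y^2+2)$ is strictly decreasing for $y>1$. So two points of kind (ii) also have the same $x$.

Suppose finally that $\theta$ is of kind (i) and $\theta'$ of kind (ii), and put $y=\sqrt{\omega'}$. Since $t_1\ge1$, we have $r=1/(\omega+2)\le1/(x^2+2)$. By (3), $k(y)=m_1\le k(x)$. Thus $x\le y$, and
$$m_2=g(x,m_1)\ge g(y,m_1)=1-u_2'-w_2'+\frac{u_2'}{\phi(y)}+w_2'\,\phi(y).$$
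The last equality is the identity for $g$ at reliability $p'$, with $y$ in place of $x$. Now $\phi(y)^2\ne\phi(y^2)=u_2'/w_2'$. So the right side is strictly larger than $1-u_2'-w_2'+2\sqrt{u_2'w_2'}=m_2$, a contradiction.

*Case 3: $\Gamma=\{(m_1,m_2)\}$ and $x<1$.* Here $t_1,t_2\le-1$ and $m_j=M_j(-1)$. We have
$$m_1=x+r(1-x)(1+2x)/x,\qquad x<m_1<1.$$
Fix $m_1$, eliminate $r$, and put $z=m_1-x$. It suffices to show that $m_2$ is strictly monotone in $x\in(0,m_1)$. Primes now denote derivatives in $x$.

In the simple case,
$$m_2=\frac x2+\alpha\beta,\qquad\alpha=\frac z{1-x}\in(0,1),\qquad\beta=\frac{4-x^2}{1+2x}.$$
Here $\alpha'\le-(1-\alpha)$, $\beta\ge1$ and $\beta'\le-1$. So $m_2'\le\frac12-(1-\alpha)-\alpha<0$.

In the cubic case, with $\Delta=(1+2x)^2(1+x)$,
$$2m_2=x(1+x)+3z\alpha+2z^2\beta,\qquad\alpha=\frac{x(x+2)}{1+2x},\qquad\beta=\frac{x(x+2)^2}{\Delta}.$$
Differentiating gives
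$$2m_2'=\frac{(1-x)^2}{1+2x}+\frac{2z(1-x)(3+x-x^2)}{\Delta}+2z^2\beta'.$$
The middle term is at least $6z^2/\Delta$. Also $\beta'/\beta\ge1/x-4/(1+2x)\ge-1/(3x)$, so $\beta'\ge-3/\Delta$. Hence $m_2'>0$. ∎

## 5 An Infinite Tree of Roads

Fix a list $R_1,R_2,\dots$ in which every road appears infinitely often. Take an infinite binary tree whose nodes, called *forks*, lie on levels $0,1,2,\dots$. For each $i\ge1$ and each fork on level $i^2$, replace the arc to its right child by a copy of $R_i$, with top end at that fork. Join the root to a start node $I$ carrying two leaves. Call the result $U$.

For now $U$ has no lengths and no home node, and we simply declare which arcs are correct. At $I$ it is the arc to the root, and at a fork it is the arc to the left child. On roads they are as in Section 4, with one arc of each circle singled out.

Fix a compact set $K\subset\Omega$. All bounds below are uniform over $\theta\in K$, and $c,C$ denote positive constants depending only on $K$. Let $\delta>0$ be a lower bound on $K$ for $q$ and $(1-q)/2$. The symbols $P$ and $E$ include averaging over $d$.

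For a fork $v$, let $U_v$ consist of $v$ and everything below it. Let $\gamma_v$ be the probability, given $d$, that a searcher starting at $v$ never leaves $U_v$. It depends only on the pointers in $U_v$.

**Lemma 3.** *For every fork $v$, we have $E\gamma_v\ge c$ and $E\gamma_v^{-4}\le C$.*

**Proof.** Merging double arcs turns $U$ into a tree, so given $d$ the walk is reversible. Normalize the conductances so that the arc above $v$ has conductance $1$. Then $\gamma_v$ is the effective conductance from the upper end of this arc to infinity through $U_v$. We use Thomson's principle: a flow of strength $W$ and energy $\mathcal E$ gives the lower bound $W^2/\mathcal E$ on an effective conductance (Lyons and Peres 2016, Chapter 2).

Call an arc joining a fork directly to a child fork *open* if it is chosen with at least the probability of the arc above the fork. Along an open path descending from $v$, all conductances are at least $1$.

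If $x\ge1$, such an arc is open whenever the pointer does not point upward. If $x<1$, it is open whenever the pointer does not point along it. So the mean number of open arcs at a fork is at least $2r$ on the levels $i^2$, and at least $1+r$ on the other levels. The expected number $\pi_j$ of open paths descending $j$ levels from $v$ therefore satisfies
$$\pi_j\ge(1+r)^j\Big(\frac{2r}{1+r}\Big)^{\sqrt j+1},\qquad\text{so}\qquad\sum_{j\ge0}\frac{j+1}{\pi_j}\le C.$$

For each open path descending $N$ levels, send flow $1/\pi_N$ through the arc above $v$ and along that path. The total strength $W$ has mean $1$. The expected number of ordered pairs of these paths sharing exactly $j<N$ arcs below $v$ is at most
$$2\pi_j(\pi_N/\pi_{j+1})^2\le C\pi_N^2/\pi_j.$$
For $j=N$ it is $\pi_N$. Hence $E\mathcal E\le C\sum_j(j+1)/\pi_j\le C$. By Cauchy–Schwarz, $E(W^2/\mathcal E)\ge1/E\mathcal E$, where $0/0$ is read as $0$. Letting $N\to\infty$ gives $E\gamma_v\ge c$.

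It follows that $P(\gamma_v\ge c/2)\ge c/2$ for every fork. No two consecutive levels carry roads, so at least $2^j$ forks lying $2j$ levels below $v$ can be reached from $v$ in $2j$ steps. Their values of $\gamma$ are independent, and $\gamma_v$ is at least $\delta^{2j}$ times each of them. Thus
$$P(\gamma_v<\delta^{2j}c/2)\le(1-c/2)^{2^j},$$
which bounds $E\gamma_v^{-4}$. ∎

Let $\sigma_n$ be the first step at which the searcher reaches a fork on level $n$. It is almost surely finite. Let $\mathcal F_n$ be the $\sigma$-field generated by his path up to $\sigma_n$, and let $B_n$ be the set of level $n$ forks he ever visits.

When he first reaches a fork $v$, he has used no pointer in $U_v$. Given his path so far, these pointers have their original distribution. So he stays in $U_v$ forever with conditional probability at least $c$. Applying this to the forks of $B_n$ in order of discovery gives
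$$P(|B_n|>k\mid\mathcal F_n)\le(1-c)^k,\qquad E\Big(\sum_{v\in B_n}Y_v\,\Big|\,\mathcal F_n\Big)\le C\max_vEY_v,\tag{4}$$
whenever each $Y_v\ge0$ depends only on the pointers in $U_v$.

**Lemma 4.** *For $m<n$, let $D_{m,n}$ be the event that a fork on level $m$ is visited after $\sigma_n$. Then $P(D_{m,n})\le C(n-m)^{-2}$.*

**Proof.** Let $v_{m+1},\dots,v_n$ be the forks on levels $m+1,\dots,n$ leading to the position at $\sigma_n$. To return to level $m$, the searcher must leave $U_{v_n},\dots,U_{v_{m+1}}$ in turn. Given $d$ and the path up to $\sigma_n$, this has probability at most $\prod_j(1-\gamma_{v_j})$.

Since $v_j\in B_j$, Lemma 3 and (4) give $P(\gamma_{v_j}<\eta)\le C\eta^4$. By Markov's inequality, at least half of the $\gamma_{v_j}$ are at least $\eta$, except with probability $2C\eta^4$. So
$$P(D_{m,n})\le2C\eta^4+(1-\eta)^{(n-m)/2}.$$
Take $\eta=(n-m)^{-1/2}$. ∎

Let $N_\ell$ be the number of visits to the leaf $\ell$, and put $G_\ell(\theta)=EN_\ell$. Let $G_\ell^{(i)}(\theta)$ be the expected number of these visits before $\sigma_{i^2+1}$. Call $i$ a *toll index* if $R_i=R(1,0,1,1)$, a single spur. For a toll index, let $V_i$ be the total number of visits to the leaves of the roads hanging from level $i^2$.

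**Lemma 5.** *For each leaf, $G_\ell^{(i)}\to G_\ell$ uniformly on $K$, and $G_\ell$ is continuous. For each toll index, $EV_i\ge\delta^2$ and $EV_i^2\le C$.*

**Proof.** Choose a fork $v'$ with $\ell\notin U_{v'}$, lying $k$ steps from $\ell$. Given $d$, each visit to $\ell$ is the last with probability at least $\delta^k\gamma_{v'}$. So $N_\ell$ is dominated by a geometric variable, and Lemma 3 bounds $EN_\ell^2$ on $K$. For a fixed level $m$ below $\ell$ and large $i$,
$$0\le G_\ell-G_\ell^{(i)}\le(EN_\ell^2)^{1/2}P(D_{m,i^2+1})^{1/2}.$$
This tends to zero uniformly by Lemma 4. Each $G^{(i)}_\ell$ comes from a finite absorbing chain and is continuous, so $G_\ell$ is continuous.

Now let $i$ be a toll index and $n=i^2$. Two suitable steps after $\sigma_n$ lead to a leaf, so $EV_i\ge\delta^2$. For the spur leaf $\ell$ below a level $n$ fork $v$, take $v'$ to be the left child of $v$. The geometric bound gives
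$$E(N_\ell^4\mid d)\le C\,P(v\in B_n\mid d)\,\gamma_{v'}^{-4}.$$
By (4) and Lemma 3, the sum $\Sigma$ of $N_\ell^4$ over these leaves has mean at most $C$. Finally $V_i^2\le|B_n|^2\Sigma^{1/2}$, so Cauchy–Schwarz and (4) give $EV_i^2\le C$. ∎

Each node $z$ has an *address*: $\zeta_i(z)=1$ if $z$ lies inside or below a road hanging from level $i^2$, and $\zeta_i(z)=0$ otherwise. The $i$th digit of the searcher's address can change only on a step to or from a fork on level $i^2$. By Lemma 4 it is almost surely eventually constant. Let $\zeta\in\{0,1\}^{\mathbb N}$ be the sequence of these limits.

**Theorem 6.** *There is a Borel map $\hat\rho$, not depending on $\theta$, such that for every $\theta\in\Omega$ we have $\hat\rho(\zeta)=\rho(\theta)$ almost surely.*

**Proof.** Let $\xi_i$ be the $i$th digit of the address at step $\sigma_{(i+1)^2}$. By Lemma 4, $P(\xi_i\ne\zeta_i)\le Ci^{-2}$. So almost surely $\xi_i=\zeta_i$ for all large $i$. We claim that
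$$c\,E\chi(R_i)\le P(\xi_i=1\mid\mathcal F_{i^2})\le C\,E\chi(R_i).\tag{5}$$

For the lower bound, at step $\sigma_{i^2}$ the searcher enters the road below him with probability at least $\delta$. He may then cross it and stay forever in the branch at its bottom end. These last two events depend on disjoint sets of unused pointers, so Lemma 3 applies.

For the upper bound, $\xi_i=1$ requires a crossing of the road below some $v\in B_{i^2}$. Let $v'$ be the left child of $v$. Given $d$, a searcher starting at $v$ visits $v$ at most $1/(\delta\gamma_{v'})$ times on average. So he ever crosses that road with probability at most $Y_v=\chi/(\delta\gamma_{v'})$. Since $\chi$ and $\gamma_{v'}$ are independent, (4) and Lemma 3 prove the claim.

For a road $R$, let $f_R(\zeta)$ be the upper limit of the averages of $\zeta_i$ over the first $k$ indices with $R_i=R$. The variables $\xi_i-P(\xi_i=1\mid\mathcal F_{i^2})$ are bounded martingale differences. Their strong law and (5) give
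$$c\,E\chi(R)\le f_R(\zeta)\le C\,E\chi(R)$$
almost surely, for all $R$ at once. The constants do not depend on $R$. By Lemma 1 we may therefore take
$$\hat\rho_{a,b,s}(\zeta)=\limsup_{L\to\infty}f_{R(a,b,s,L)}(\zeta)^{1/L}.\qquad∎$$

## 6 Prescribing the Travel Time

Theorems 2 and 6 say that a deep address reveals $\theta$. We would like to place the toll $F(\theta)$ at that address. But the mean number $EV_i$ of tolls paid is an unknown function of $\theta$, and we have not shown that it converges. A duality argument needs only the bounds of Lemma 5.

**Lemma 7.** *Every admissible $F$ is a uniform limit on $K$ of finite sums $\sum_\ell\kappa_\ell G_\ell$ with all $\kappa_\ell\ge0$.*

**Proof.** Suppose not. By the Hahn–Banach and Riesz theorems there is a signed measure $\nu$ on $K$, with $|\nu|(K)=1$, such that
$$\int G_\ell\,d\nu\ge0\ \text{ for every leaf }\ell,\qquad\int F\,d\nu<0.$$
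Let $S\subset K$ be compact and satisfy $K\cap\rho^{-1}(\rho(S))=S$. We claim that, along the toll indices,
$$\liminf_{i\to\infty}\int_SE_\theta V_i\,d\nu(\theta)\ge0.\tag{6}$$

The set $Z=\hat\rho^{-1}(\rho(S))$ is Borel, because $\rho(S)$ is compact. By Theorem 6, $1_Z(\zeta)=1_S(\theta)$ almost surely for each $\theta\in K$. The law of $\zeta$ depends measurably on $\theta$, since its cylinder probabilities are limits of continuous functions. Given $\eta>0$, we can therefore choose a set $Z'$, depending on only the first $j$ digits for some $j$, with
$$\int P_\theta(\zeta\in Z\triangle Z')\,d|\nu|<\eta.$$

For a toll index $i>j$, let $g_i$ be the sum of $G_\ell$ over those leaves counted by $V_i$ whose addresses lie in $Z'$. Outside $D_{j^2,i^2}$, every visit counted by $V_i$ is to a leaf whose first $j$ digits agree with $\zeta$. By Lemma 5 and Cauchy–Schwarz,
$$|g_i(\theta)-1_S(\theta)E_\theta V_i|\le C\big(P_\theta(D_{j^2,i^2})+P_\theta(\zeta\in Z\triangle Z')\big)^{1/2}.$$
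Integrate this, using $\int g_i\,d\nu\ge0$, Jensen's inequality and Lemma 4. The left side of (6) is then at least $-C\sqrt\eta$. As $\eta$ is arbitrary, (6) follows.

Let $K_0=K\cap\{q=1/3\}$ in the cubic case, and $K_0=\emptyset$ in the simple case. By Theorem 2, (6) applies to every compact $S\subset K\setminus K_0$. If $S$ lies in the negative set of a Hahn decomposition of $\nu$, the integrals in (6) are at most $-\delta^2|\nu|(S)$. So $|\nu|(S)=0$, and by inner regularity $\nu$ is a nonnegative measure on $K\setminus K_0$.

Theorem 2 also allows $S=K_0$. There $E_\theta V_i$ does not depend on $\theta$ and is at least $\delta^2$, so $\nu(K_0)\ge0$. Since $F$ is nonnegative and is constant on $K_0$, we obtain $\int F\,d\nu\ge0$, a contradiction. ∎

Let $Q_i$ be obtained from $U$ by deleting everything below the forks on level $i^2+1$ and merging these forks into one node $H$. It is a plane tree, possibly with doubled arcs, in which some leaves have been merged. So it is planar. Each fork on level $i^2$ has only one direct arc to $H$, so in the simple case no multiple arcs arise.

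**Theorem 8 (Universality Theorem).** *In either family, the locally uniform limits on $\Omega$ of travel time functions are exactly the admissible functions. More precisely, for every admissible $F$, compact $K\subset\Omega$ and $\varepsilon>0$, some $Q_i$ can be given lengths that make it a member of the family with $|T-F|<\varepsilon$ on $K$.*

**Proof.** Travel time functions are admissible, and hence so are their limits. Conversely, Lemmas 5 and 7 give an index $i$ and coefficients $\kappa_\ell\ge0$, for the leaves of $Q_i$, with
$$\Big|\sum_\ell\kappa_\ell G_\ell^{(i)}-F\Big|<\varepsilon/2\quad\text{on }K.$$

The arcs declared correct, together with the leaf arcs, form a spanning tree of $Q_i$ directed towards $H$. Indeed, from any node they lead to a fork or to $H$, and from a fork they lead down to the left. Let $Q_i$ have $n$ nodes. Give the arc at leaf $\ell$ length $\kappa_\ell/2+\eta$, the other tree arcs length $\eta$, and all remaining arcs length $n\eta$.

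From any branch node the tree path to $H$ is shorter than $n\eta$. Every other path to $H$ contains an arc of length $n\eta$. So shortest paths are unique, and the declared arcs really are the correct ones.

Each visit to a leaf uses its arc twice. By (1), $T=\sum_\ell\kappa_\ell G^{(i)}_\ell+O(\eta)$ uniformly on $K$. Take $\eta$ small. ∎

For example, $T(p,\cdot)$ can have arbitrarily many local minima. Also, for a fixed $p>1/3$, no single trust comes within a constant factor of the optimal time on all cubic networks, although $\bar q_3(p)$ is exactly optimal on all binary trees.

## 7 Prescribing the Optimal Trust

Theorem 8 says nothing about trusts very close to $0$ or $1$. The two leaves at $I$ are there to rule these out.

**Theorem 9.** *Let $J$ be a compact interval in $(1/3,1)$ for the cubic family, or in $(1/2,1)$ for the simple family. Let $f:J\to(0,1)$ be continuous and let $\varepsilon>0$.*

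1. *There is a network in the family such that, for all $p\in J$, every optimal trust lies within $\varepsilon$ of $f(p)$.*
2. *Let $\tau:J\to(0,\infty)$ also be continuous. In the cubic case assume that $f$ never equals $1/3$. Then the network can be chosen so that, in addition, $|\hat T-\tau|<\varepsilon$ on $J$.*

**Proof.** We use a target of the form
$$F(p,q)=\tau(p)+\beta(p)\,(q-f(p))^2,\qquad\beta>0,$$
extending the functions of $p$ by constants outside $J$. For part 1, take $\beta=1$ and $\tau=1-(1/3-f)^2$. For part 2, take $\beta=1$ in the simple case, and
$$\beta=\frac{1+\max\tau-\tau}{(1/3-f)^2}$$
in the cubic case. Each of these targets is admissible. Fix $\eta>0$ with $3\eta<\min(\varepsilon,\varepsilon^2\min\beta)$.

Let $G_0$ be the sum of $G_\ell$ over the two leaves at $I$. In every $Q_i$, the expected number of visits to these leaves is at most $G_0$. It is at least the expected number before the first step to the root, which is
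$$G_*(p,q)=\frac pq+\frac{2(1-p)}{1-q}-1.$$
This tends to infinity as $q\to0$ or $1$, uniformly for $p\in J$.

First choose $\alpha>0$ so that $\alpha G_0<\eta$ on the graph of $f$. Next choose $K=J\times[q_0,1-q_0]$ containing this graph, so that $\alpha G_*>\max\tau+2\eta$ on the rest of $J\times(0,1)$. Take a network $Q_i$ from Theorem 8 with $|T-F|<\eta$ on $K$. Finally, lengthen both leaf arcs at $I$ by $\alpha/2$.

For $p\in J$, the new network satisfies
$$T(p,f(p))<\tau(p)+2\eta,\qquad T>F-\eta\ \text{ on }K,\qquad T>\tau+2\eta\ \text{ off }K.$$
So optimal trusts exist, and each of them has $(p,\hat q)\in K$ and $\beta(p)(\hat q-f(p))^2<3\eta$. Moreover $\tau-\eta<\hat T<\tau+2\eta$. ∎

Taking $f(p)=1-p$ on $J=[0.9,0.99]$ and a rapidly increasing $\tau$ gives a striking instance. On some cubic network, a Satnav that is right 99% of the time should be followed about 1% of the time. Even with this optimal trust, the journey takes a million times longer than it does with an optimally trusted Satnav of reliability 90%.

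## 8 Unit Arc Lengths

Unequal arc lengths can be exchanged for nodes of high degree.

**Theorem 10.** *Consider planar graphs with unit arc lengths, no multiple arcs and unique shortest paths to $H$, in which $Q-H$ is a tree. Let $F\ge0$ be continuous on $(1/2,1)\times(0,1)$, let $K$ be a compact subset, and let $\varepsilon>0$. Then there are such a graph and an integer $N\ge1$ with $|T/N-F|<\varepsilon$ on $K$. The conclusions of Theorem 9 for the simple family also hold for these graphs, with $\hat T/N$ in place of $\hat T$.*

**Proof.** Put $\Theta=2(1-p)/(1-q)$. By Lemmas 5 and 7 in the simple case, choose $i$ and $\kappa_\ell\ge0$ so that $\Theta\sum_\ell\kappa_\ell G^{(i)}_\ell$ is within $\varepsilon/2$ of $F$ on $K$. Cut $U$ at level $i^2+1$, but keep the forks on that level as separate *terminals*.

Assign integer heights $h\ge2$ to the nodes of this tree as follows. The height falls by one along each correct arc and from each leaf to its neighbor. It is equal at the two ends of every other arc.

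Join each terminal $z$ to a new node $H$ by one path of length $h(z)$ and $n$ paths of length $h(z)+1$, all internally disjoint. Give each new node its distance to $H$ along its own path as its height. Adjacent heights differ by at most one, and each node other than $H$ has exactly one lower neighbor. So $h$ is the distance to $H$, shortest paths are unique, and the declared arcs are correct.

At a terminal, the searcher enters one of the new paths with probability at least $\delta$. So from any node and for any $d$, he reaches $H$ within a bounded number of steps with probability bounded below, uniformly in $n$. His expected remaining number of steps is therefore uniformly bounded.

The probability that some terminal's pointer points back into the tree is $O(1/n)$. Otherwise each step from a terminal goes back into the tree with probability at most $1/n$. Hence he ever makes such a step with probability $O(1/n)$, and the expected number of visits to $\ell$ is $G_\ell^{(i)}+O(1/n)$, uniformly on $K$. Fix a large $n$.

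Now attach $k_\ell=\lceil N\kappa_\ell\rceil$ new leaves to each old leaf $\ell$. Apart from excursions to the new leaves the walk is unchanged, and it is independent of the new pointers. When $k_\ell\ge1$, each entry to $\ell$ from its old neighbor, including the return, takes expected time
$$2\Big(\frac pq+\frac{k_\ell(1-p)}{1-q}\Big)=\Theta k_\ell+\frac{2p}{q}.\tag{7}$$
As $N\to\infty$, it follows that $T/N$ converges uniformly on $K$ to $\Theta\sum_\ell\kappa_\ell G_\ell^{(i)}+O(1/n)$. This proves the first assertion.

For the second, repeat the proof of Theorem 9, adding $\alpha$ to $\kappa_\ell$ for the two leaves at $I$. By (7), we then have $T/N\ge\alpha\Theta G_*$ for every $q\in(0,1)$. So that proof applies with $\Theta G_0$ and $\Theta G_*$ in place of $G_0$ and $G_*$. ∎

## 9 Conclusion

On a binary tree the optimal trust depends only on the reliability. On planar networks with the same branch degrees, it can approximate any continuous curve over a compact range of reliabilities above $1/3$. Apart from continuity and nonnegativity, the only property of the travel time that constrains its locally uniform limits is that a searcher who ignores his Satnav is unaffected by its quality. General theorems on monotonicity or unimodality will therefore need global assumptions on the network.

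Our results are approximations, and the duality argument gives no bound on the size of the network needed for a given accuracy. It would be interesting to find one. We have also not determined the limits when $H$ has bounded degree, when cubic networks may not have double arcs, or when the pointers are no better than random guesses.

## References

Adelman, O. and Enriquez, N. (2004). Random walks in random environment: what a single trajectory tells. *Israel J. Math.* 142, 205–220.

Aidékon, E. (2008). Transient random walks in random environment on a Galton–Watson tree. *Probab. Theory Related Fields* 142, 525–559.

Alpern, S. (2021). The Faulty GPS Problem: shortest time paths in networks with unreliable directions. arXiv:2111.09093. Journal version: *Theoret. Comput. Sci.* 975 (2023), 114109. Theorem numbers refer to the arXiv version.

Alpern, S. and Broom, M. (2026). Competitive search with a faulty Satnav (GPS): when probability matching is rational. arXiv:2605.19440.

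Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2021). Navigating in trees with permanently noisy advice. *ACM Trans. Algorithms* 17(2). See also arXiv:1611.01403.

Dekking, F. M. (1988). On the survival probability of a branching process in a finite state i.i.d. environment. *Stochastic Process. Appl.* 27, 151–157.

Fonio, E. et al. (2016). A locally-blazed ant trail achieves efficient collective navigation despite limited information. *eLife* 5, e20185.

Gantert, N. and Nagel, J. (2014). Reconstructing the environment seen by a RWRE. *Electron. Commun. Probab.* 19. arXiv:1309.3175.

Lyons, R. and Pemantle, R. (1992). Random walk in a random environment and first-passage percolation on trees. *Ann. Probab.* 20, 125–136.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.
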